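# Sharp Velocity Blow-Up Rates for Exact Prescribed-Time Source Seeking by a Unicycle under Bounded Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prescribed-time seeker of Todorovski and Krstic brings a unicycle without position measurements close to a source at time $T$, using velocities scaled by $(T-t)^{-2}$. We determine how slow this growth can be when convergence must be exact under every measurable drift of bounded size. Seekers are deterministic, measure the field without noise, and know bounds on the drift, the initial distance and the shape of the field. If the vehicle may reverse, forward and angular velocities of orders $(T-t)^{-a}$ and $(T-t)^{-b}$, with $a,b\ge0$, suffice if and only if $a+b\ge1$ and $b>0$. If it drives only forward, the condition is $b\ge1$ for the $C^2$ fields of Todorovski and Krstic. For fields with a nondegenerate peak and a $\gamma$-Hölder Hessian, $0<\gamma\le1$, the forward condition becomes $a+2b\ge2$ and $b\ge1/(1+\gamma)$. The best common exponents in the three cases are $1/2$, $1$ and $\max\{2/3,1/(1+\gamma)\}$. Every exact seeker spends infinite input energy against some drift, even if it measures its position.

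## 1. Introduction

A source seeking vehicle looks for the maximum of an unknown scalar field. It senses the field at its own location but does not know where that location is. In prescribed-time (PT) seeking, it must also arrive at a time $T$ chosen by the user. This paper finds the velocity growth that such a deadline forces on a unicycle subject to an unknown drift.

*1.1. Motivation:* Todorovski and Krstic [1] multiply both velocities of an extremum seeking law by $(1-t/T)^{-2}$. They prove semiglobal convergence to a neighborhood of the source without drift and, for quadratically bounded fields, under a repulsive drift. Under a bounded nonvanishing drift they prove convergence of the averaged model. Their vehicle travels an infinite distance, and they suggest clipping the gain in practice. This leaves open how much of the blow-up is due to the design and how much to the task.

*1.2. Literature review:* Unicycle source seeking by velocity tuning was developed in [2, 3], and PT stabilization by singular gains in [4]. After [1], Yilmaz, Diagne and Krstic gave an exact PT seeker with bounded inputs for a velocity-actuated point mass [5], and an exact seeker for a unicycle in a quadratic field [6]. Neither vehicle model has a drift. Yang, Dong and Zhou [7] compare forward-only and bidirectional motion within one family of asymptotic designs. PT parking of a unicycle by state feedback is treated in [8].

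The converse results for PT control that we know of concern gains [9] or noise sensitivity [10]. The closest is by Abdel Aal, Chen, Viola and Chen [11]. They show that a closed loop obeying $|\dot z|\le L(t)|z|$ can reach zero only if $L$ is not integrable, and they list limits on input energy as an open question. Their bound does not force large inputs, since a large gain may multiply a small state. The bounds below concern the inputs themselves.

Several of our tools are classical. Shrinking grids come from direct search [12], and search methods were applied to nonholonomic source seeking in [13]. The sideways push in our first lower bound is the evader's move in the homicidal chauffeur game [14]. Pursuit with range measurements is studied in [15]. Changing a function without changing past observations is the resisting oracle method [16].

*1.3. Contribution:* Under the assumptions of Section 3, we characterize all pairs of blow-up exponents that allow exact PT seeking, boundary cases included. If both velocities share one exponent, as in [1], its least value is as follows.

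| Motion | Fields | Least exponent |
|---|---|---|
| Reversing allowed | those of [1] | $1/2$ |
| Forward only | those of [1] | $1$ |
| Forward only | nondegenerate, $C^{2,\gamma}$, $0<\gamma\le1/2$ | $1/(1+\gamma)$ |
| Forward only | nondegenerate, $C^{2,\gamma}$, $1/2\le\gamma\le1$ | $2/3$ |

The second row is the setting of [1]. There, a constant forward speed and an angular velocity of order $(T-t)^{-1}$ give exact convergence of the actual vehicle. No forward speed, however large, permits a smaller angular exponent. In the other rows, the path length and the total turning are finite.

*1.4. Organization and notation:* Sections 2 and 3 contain preliminaries and the problem. Section 4 gives three designs. Section 5 states the results and analyzes the designs, Section 6 proves the lower bounds, and Section 7 discusses them. We write $s=T-t$, $e(\theta)=(\cos\theta,\sin\theta)$ and $e^\perp(\theta)=e(\theta+\pi/2)$. The coordinate vectors are $e_1,e_2$, and $|\cdot|$ is the Euclidean or induced norm. Bounds on inputs and drifts are understood almost everywhere.

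## 2. Preliminaries

*2.1. Causal feedback:* Consider a plant on $[0,T)$ whose unknown data form a *scenario*. A *feedback law* is a deterministic causal map from output records to locally bounded measurable inputs. We require that, in each scenario and for each $t\le T$, the closed loop have exactly one solution on $[0,t)$. The solution on $[0,T)$ is the *run* of the scenario.

**Lemma 1.** *Suppose the input $u$ of a run, applied in open loop in a second scenario, reproduces the output of that run on $[0,t)$. Then the run of the second scenario also has input $u$ on $[0,t)$.*

**Proof.** By causality, the open-loop trajectory solves the closed loop on $[0,t)$, and that solution is unique. ∎

*2.2. Grid search with position errors:* Let $M\ge2$, and let $F:\mathbb R^2\to\mathbb R$ satisfy
$$F(x)\ge F(x')\quad\Longrightarrow\quad |x-x^*|\le M|x'-x^*|. \tag{1}$$
Put $\delta=1/(6M+8)$. Fix a finite subset $\mathcal N$ of the closed unit disk that comes within $\delta$ of every point of the disk.

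**Lemma 2.** *Let $|x_0-x^*|\le r$, and let $|x_z-x_0-rz|\le2\delta r$ for each $z\in\mathcal N$. If $\hat z$ maximizes $F(x_z)$, then every point within $2\delta r$ of $x_0+r\hat z$ is within $r/2$ of $x^*$.*

**Proof.** Some $x_z$ is within $3\delta r$ of $x^*$. By (1), $|x_{\hat z}-x^*|\le3M\delta r$. The points in question are within $4\delta r$ of $x_{\hat z}$, and $(3M+4)\delta=1/2$. ∎

## 3. Problem Statement

The vehicle is
$$\dot x=f(t)+u_1e(\theta),\qquad \dot\theta=u_2,\qquad y=F(x). \tag{2}$$
Only $y$ is measured. We choose the axes so that $\theta(0)=0$, which makes $\theta$ known from $u_2$. Constants $T,R,d>0$ and $M\ge2$ are given.

**Assumption 1.** *The field $F$ is $C^2$. There are a source $x^*$, an integer $\kappa\ge1$ and constants $c_i>0$, with $c_2/c_1\le M^{2\kappa}$, such that*
$$\begin{aligned}c_1|x-x^*|^{2\kappa}&\le F(x^*)-F(x)\le c_2|x-x^*|^{2\kappa},\\ c_3|x-x^*|^{2\kappa-1}&\le|\nabla F(x)|\le c_4|x-x^*|^{2\kappa-1}.\end{aligned} \tag{3}$$

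This is the field assumption of [1], with a bound on one ratio. It implies (1). We denote the class of these fields by $\mathcal F_0$.

For $0<\gamma\le1$, the class $\mathcal F_\gamma\subset\mathcal F_0$ consists of the fields with $\kappa=1$ such that $M^{-1}I\preceq-\nabla^2F(x^*)\preceq MI$ and $\nabla^2F$ is $\gamma$-Hölder with constant $M$ on the unit disk about $x^*$.

**Assumption 2.** *The drift is measurable, $|f(t)|\le d$, and $|x(0)-x^*|\le R$.*

A scenario is a triple $(F,x(0),f)$ satisfying both assumptions. A *seeker* is a feedback law for (2). It is *forward* if $u_1\ge0$, as is the law of [1]. It is *exact on* $\mathcal F_\gamma$ if $x(t)\to x^*$ as $t\to T$ in every scenario with $F\in\mathcal F_\gamma$.

An exact seeker *attains* $(a,b)$ if every such run satisfies
$$u_1=O(s^{-a}),\qquad u_2=O(s^{-b}). \tag{4}$$
The constants in (4) may depend on the run, which makes the lower bounds stronger. Our objective is to find all attainable pairs with $a,b\ge0$.

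## 4. PT Source Seeking Designs

*4.1. Search schedule:* Choose an integer $J\ge0$ with $dT/(J+2)\le\delta R$. Stage $n\ge0$ has radius $r_n$ and duration $\tau_n$, where
$$\nu_n=2^{-\max(n-J,0)},\qquad r_n=R\nu_n,\qquad \tau_n=\frac{T\nu_n}{J+2}. \tag{5}$$
The durations sum to $T$. Moreover, $d\tau_n\le\delta r_n$, and $s\le T\nu_n$ during stage $n$. We omit the index within a stage.

Let $q$ be the integral of $u_1e(\theta)$ from the start of the stage. The seeker knows $q$. The *tour* of the stage starts at $0$, visits the points $rz$ for $z\in\mathcal N$, and samples $y$ at each. It ends at the point $r\hat z$ with the largest sample. It has $K=|\mathcal N|+1$ moves, each of length at most $2r$.

*4.2. Parking seeker:* Given $0<b\le1$, put $\alpha=\nu^{1-b}$. Write each move as $\ell_1e(0)+\ell_2e(\alpha)$. Drive the signed distance $\ell_1$, turn on the spot by $\alpha$, drive $\ell_2$, and turn back. Each action takes time $\tau/(4K)$ at a constant rate. Thus $q$ visits the points of the tour.

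*4.3. Circling seeker:* Keep $u_1=V:=3Kr/\tau$, which is the same in every stage. Put $\rho=\delta r/2$ and
$$c=q+\rho\,[e^\perp(\theta)-e^\perp(\theta_{\rm start})],\qquad\text{so that}\qquad \dot c=(V-\rho u_2)e(\theta).$$
With $u_2=V/\rho$, the point $c$ rests while the heading rotates. With $u_2=0$, it moves along the heading. Make $c$ follow the tour by alternating these two values, and circle for the rest of the stage. Each move needs a path of length at most $2\pi\rho+2r\le3r$, so the tour fits in the stage.

*4.4. Homing seeker:* This forward seeker approaches the source almost head-on. Given $1/(1+\gamma)\le b<1$, put $\beta=1/b-1\in(0,\gamma]$. Let $\epsilon\le1/8$ be a small constant depending only on $M$, and use the schedule
$$r_n=r_02^{-n},\qquad \alpha_n=\epsilon2^{-\beta n},\qquad \tau_n=\epsilon r_n\alpha_n/d=\tau_02^{-n/b}. \tag{6}$$
Choose $r_0\le R$ so small that $r_0^\beta\le\epsilon^2$ and $T_0:=T-\sum_n\tau_n>0$. Write $G=F(x^*)-F$ and $H=\nabla^2G(x^*)$. Increments of $G$ are available from $y$.

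*Initialization.* Run the circling seeker with horizon $T_0$. Stop it at the start of a stage where its radius and $d(T_0-t)$ are both at most $\epsilon r_0/2$, and reset $q$ to zero. By turning on the spot and driving forward, sample $y$ at $q=r_0v$ for $v=0,e_1,e_2,e_1+e_2$. Finish at time $T_0$ with $q=-r_0e_1$ and heading $e_1$. Let $\hat H$ be the symmetric matrix for which $\frac12r_0^2v^\top\hat Hv$ equals the three increments of $G$ from the first sample.

*Probe.* Let $e$ be the heading vector at the start of a stage, and let $e'$ be $e$ rotated by $\alpha$. A *dash* is a forward drive of length $\ell=\epsilon r\alpha^2$ at speed $U=d/(\epsilon\alpha^2)$. A probe consists of a dash, a turn on the spot by $\alpha$, a second dash, and a turn back.

Let $P,P'$ be the starting points of the two dashes. Let $\sigma,\sigma'$ be the increments of $G$ over the dashes, divided by $\ell$. A probe at *nominal range* $\varrho$ returns
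$$\hat g=\sigma e+\frac{\sigma'+[G(P')-G(P)]/\varrho-\sigma\cos\alpha}{\sin\alpha}\,e^\perp. \tag{7}$$
The bracketed term will cancel the leading effect of the drift accumulated during the turn.

*Stage.* Probe at nominal range $r$ to obtain $\hat g_1$. Drive forward by $r/4$, and probe at nominal range $3r/4$ to obtain $\hat g_2$. Compute
$$\hat w=\hat H^{-1}(4\hat g_2-3\hat g_1),\qquad \hat x=\hat w-\tfrac34re. \tag{8}$$
Turn to the heading $e_+=-\hat x/|\hat x|$ and drive forward by $|\hat x|-r/2$.

Each of the four dashes lasts $\epsilon\alpha^3\tau$. The other seven actions share the remaining time equally, so each lasts at least $\tau/8$.

## 5. PT Convergence Analysis

**Theorem 1 (attainable exponents).** *Let $a,b\ge0$ and $0\le\gamma\le1$. Under Assumptions 1 and 2:*

*i. Some seeker attains $(a,b)$ on $\mathcal F_\gamma$ if and only if $a+b\ge1$ and $b>0$.*

*ii. Some forward seeker attains $(a,b)$ on $\mathcal F_\gamma$ if and only if $a+2b\ge2$ and $b\ge1/(1+\gamma)$.*

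**Proposition 1 (designs).** *The parking seeker attains $(1-b,b)$ on $\mathcal F_0$. The circling seeker attains $(0,1)$ on $\mathcal F_0$. The homing seeker attains $(2-2b,b)$ on $\mathcal F_\gamma$. In each case the constants in (4) are uniform over scenarios, and $|x-x^*|\le6R$.*

**Proposition 2 (lower bounds).**

*i. Fix $F$ and $x(0)$. Suppose a feedback law, which may measure the whole state, achieves $x(t)\to x^*$ for every drift with $|f|\le d$. Then for some drift there are times $t_n\to T$ such that, with $s_n=T-t_n$,*
$$\Big(\sup_{[t_n,T)}|x-x^*|+ds_n\Big)\int_{t_n}^T|u_2|\,dt\ \ge\ \frac{ds_n}{2}. \tag{9}$$
*In this run $u_2$ is unbounded and $\int_0^T(u_1^2+u_2^2)\,dt=\infty$.*

*ii. Fix $F=-\frac12|x-x^*|^2$ and $x(0)$. Suppose a forward seeker achieves $x(t)\to x^*$ for every drift with $|f|\le d$. Let $0<b<1$ and $A,B>0$ satisfy $4AB^2\le d(1-b)^2$. Then for some drift there is no interval $[t,T)$ on which both of the following hold:*
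$$u_1\le As^{-(2-2b)}, \tag{10}$$
$$|u_2|\le Bs^{-b}. \tag{11}$$

*iii. Let $0<\gamma\le1$ and $b=1/(1+\gamma)$. There is $B=B(d,\gamma)>0$ such that every forward seeker that is exact on $\mathcal F_\gamma$ has a run, with $F\in\mathcal F_\gamma$, in which (11) holds on no interval $[t,T)$.*

**Proposition 3 (unknown bounds).** *Let $(a,b)$ be attainable in either part of Theorem 1, and let $a'>a$. Then one seeker of the same kind, independent of $R,d,M$, attains $(a',b)$ for all values of $R,d,M$.*

**Proof of Theorem 1.** Sufficiency follows from Proposition 1, since (4) remains true when an exponent is increased.

For necessity in part i, Proposition 2.i excludes $b=0$. In every convergent run,
$$\sup_{[t,T)}|x-x^*|\le\int_t^T|u_1|+ds. \tag{12}$$
If $a+b<1$, the left side of (9) is therefore $O(s_n^{2-a-b})=o(s_n)$, a contradiction.

For part ii, suppose $a+2b<2$. Choose $b'\in(b,1)$ with $a<2-2b'$. Every run then eventually satisfies (10) and (11) with exponent $b'$, whatever $A,B>0$ are. This contradicts Proposition 2.ii. For $\gamma>0$, Proposition 2.iii excludes $b<1/(1+\gamma)$ in the same way. Finally, $\mathcal F_0$ contains every $\mathcal F_\gamma$, so letting $\gamma\to0$ gives $b\ge1$ on $\mathcal F_0$. ∎

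**Proof of Proposition 1.** We proceed in five steps.

**Step 1.** *Search stages.* Suppose a stage of the parking or circling seeker starts at $x_0$ with $|x_0-x^*|\le r$. Throughout the stage, $|x-x_0-q|\le d\tau\le\delta r$. For the circling seeker we also have $|c-q|\le\delta r$. Hence the sample positions and the final position are within $2\delta r$ of their nominal values. By Lemma 2, the stage ends within $r_n/2\le r_{n+1}$ of the source. By induction, this holds at every stage.

**Step 2.** *Parking and circling rates.* In a parking move, $|\ell_i|\le2r/\sin\alpha\le3r/\alpha$. Therefore
$$|u_1|\le\frac{12KR}{\tau_0}\nu^{-(1-b)},\qquad |u_2|\le\frac{4K}{\tau_0}\nu^{-b},\qquad |x-x^*|\le\frac{6r}{\alpha}=6R\nu^b.$$
For the circling seeker, $|u_2|\le6K/(\delta\tau_0\nu)$ and $|x-x^*|\le3R\nu$. Since $1/\nu\le T/s$ and $\nu_n\to0$, both claims follow.

**Step 3.** *Initialization of the homing seeker.* Translate $x^*$ to the origin. Constants in the error terms below depend only on $M$. By (6), $r^\beta\le\epsilon\alpha$ in every stage. On $|x|\le2r$, the Hölder condition thus gives
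$$\nabla^2G(x)=H+O(\epsilon\alpha),\qquad \nabla G(x)=Hx+O(\epsilon r\alpha). \tag{13}$$
The initialization samples are taken within $\epsilon r_0$ of the points $r_0v$. The values of $G$ there are $\frac12r_0^2v^\top Hv+O(\epsilon r_0^2)$, so $\hat H=H+O(\epsilon)$.

We prove by induction that each stage starts with
$$|w|\le r\alpha,\qquad\text{where } w:=x+re. \tag{14}$$
This holds at $T_0$, because $r_0\alpha_0=\epsilon r_0$.

**Step 4.** *Accuracy of a probe.* Assume (14). During a stage, the drift and the dashes together displace the vehicle by at most $d\tau+4\ell\le2\epsilon r\alpha$. A probe at nominal range $\varrho$ therefore stays in the disk
$$D=\{x:|x+\varrho e|\le2r\alpha\},$$
where (13) applies.

The drift during one dash contributes a displacement of at most $d\ell/U=\epsilon\alpha^2\ell$. Since $\nabla G=O(r)$ on $D$ and $\ell=\epsilon r\alpha^2$, Taylor's formula gives
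$$\sigma=\nabla G(P)\cdot e+O(\epsilon r\alpha^2),\qquad \sigma'=\nabla G(P')\cdot e'+O(\epsilon r\alpha^2). \tag{15}$$
The distance from $P$ to $P'$ can be of order $\epsilon r\alpha$, which is much larger than these errors. To compare the two slopes, consider
$$\Psi(x)=\nabla G(x)\cdot e'+G(x)/\varrho.$$
On $D$, equation (13) gives $\nabla\Psi=H(e'+x/\varrho)+O(\epsilon\alpha)=O(\alpha)$. Hence $\Psi(P')-\Psi(P)=O(\epsilon r\alpha^2)$. Together with (15), this yields
$$\sigma'+\frac{G(P')-G(P)}{\varrho}=\nabla G(P)\cdot e'+O(\epsilon r\alpha^2).$$
Substituting in (7), we obtain
$$\hat g=\nabla G(P)+O(\epsilon r\alpha)=HP+O(\epsilon r\alpha). \tag{16}$$

**Step 5.** *Induction and rates.* The two probes start at $P_1=w-re$ and $P_2=w-\frac34re+O(\epsilon r\alpha)$. Thus $4P_2-3P_1=w+O(\epsilon r\alpha)$. Equations (8), (14) and (16), with $\hat H=H+O(\epsilon)$, give $\hat w=w+O(\epsilon r\alpha)$.

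For small $\epsilon$, it follows that $|\hat w|\le2r\alpha$. The last turn is then at most $5\alpha$, and the last drive has length in $(0,r)$. The position before that turn is $\hat x+O(\epsilon r\alpha)$, so the stage ends at
$$x_+=-\tfrac r2e_++O(\epsilon r\alpha).$$
Since $r_{n+1}\alpha_{n+1}\ge r_n\alpha_n/4$, a sufficiently small $\epsilon$ restores (14).

During stage $n$ we have $|x|\le2r_n$, which proves convergence. The inputs satisfy
$$0\le u_1\le\frac{d}{\epsilon\alpha_n^2},\qquad |u_2|\le\frac{40\alpha_n}{\tau_n}=\frac{40d}{\epsilon r_n}.$$
By (6), these bounds are constant multiples of $\tau_n^{-(2-2b)}$ and $\tau_n^{-b}$. Also $s\le2\tau_n$. The initialization has uniformly bounded inputs and stays within $3R$ of the source. ∎

Proposition 3 is proved in the Appendix.

## 6. Lower Bounds

**Proof of Proposition 2.i.** Put $x^*=0$ and $p=x\cdot e^\perp(\theta)$. The forward velocity does not appear in
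$$\dot p=f\cdot e^\perp(\theta)-u_2\,x\cdot e(\theta).$$
Start with $t_0=0$, and suppose $f$ has been fixed on $[0,t_n)$. Choose $\varsigma\in\{-1,1\}$ with $\varsigma p(t_n)\ge0$, and continue the drift by the constant $\varsigma d\,e^\perp(\theta(t_n))$.

In the resulting run, let $X=\sup_{[t_n,T)}|x|$ and $\Theta=\int_{t_n}^T|u_2|$. If $\Theta<\infty$, then $p(t)\to0$ and $\cos\phi\ge1-|\phi|$ give
$$0\ge-\varsigma p(t_n)\ge ds_n(1-\Theta)-X\Theta.$$
Thus $(X+ds_n)\Theta\ge ds_n$, which is also true if $\Theta=\infty$.

Choose $t_{n+1}\in((t_n+T)/2,T)$ so that (9) holds with the supremum and the integral restricted to $[t_n,t_{n+1})$. Fix the drift up to $t_{n+1}$ and repeat. By Lemma 1, the run of the limiting drift satisfies (9) for every $n$.

If $u_2$ were bounded, the left side of (9) would be $o(s_n)$, because $x\to0$. If the energy were finite, the Cauchy–Schwarz inequality would give $\int_t^T|u_i|=o(\sqrt s)$ for $i=1,2$. By (12), the left side would again be $o(s_n)$. ∎

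The other two bounds use the fact that a forward vehicle with little turning left can move only within a narrow cone. For $0<b<1$, define
$$\alpha(t)=\frac{Bs^{1-b}}{1-b},\qquad \mathcal C(t)=\{le(\phi):\ l\ge0,\ |\phi-\theta(t)|\le\alpha(t)\}.$$
All starting times below are late enough that $\alpha(t)\le1/10$.

**Lemma 3.** *Consider a run of a forward seeker that converges for every admissible drift, and fix $t$.*

*a. If $f=0$ and (11) holds on $[t,T)$, then $x^*-x(t)\in\mathcal C(t)$.*

*b. Suppose (11) holds on $[t,T)$ whenever the drift there is replaced by a constant of norm at most $d/2$. Then $x^*-x(t)\in\mathcal C(t)$ and $|x(t)-x^*|\,\alpha(t)\ge ds/2$.*

**Proof.** Under (11), the vector $u_1e(\theta)$ stays in the closed convex cone $\mathcal C(t)$ after time $t$. If the drift is a constant $v$ on $[t,T)$, integration gives $x^*-x(t)-sv\in\mathcal C(t)$. This proves part a. In part b, the cone contains the disk of radius $ds/2$ about $x^*-x(t)$, so $|x(t)-x^*|\sin\alpha(t)\ge ds/2$. ∎

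**Proof of Proposition 2.ii.** Put $x^*=0$. We use the drift to rotate the vehicle's position about the source, a change that the output cannot reveal.

**Step 1.** *Reduction to one violation.* It suffices to show that, for any drift and any $t_1$, some drift agreeing with it before $t_1$ causes a violation of (10) or (11) after $t_1$. Such a violation already occurs on an interval $[t_1,t_1')$ with $(t_1+T)/2<t_1'<T$. We can fix the drift up to $t_1'$ and repeat. By Lemma 1, the limiting run retains all the violations.

Suppose, to the contrary, that every continuation of the drift obeys (10) and (11) on $[t_1,T)$. Lemma 3.b then applies to every continuation at every $t\ge t_1$.

**Step 2.** *Reference run.* Take $f=0$ on $[t_1,T)$. Write $x=-re(\lambda)$ and $\psi=\lambda-\theta$. By Lemma 3.b, $r>0$, and a continuous branch of $\lambda$ satisfies $|\psi|\le\alpha$. The equations of motion are
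$$\dot r=-u_1\cos\psi,\qquad r\dot\lambda=u_1\sin\psi.$$

**Step 3.** *A second trajectory with the same output.* Using $r,u_1,\theta$ from the reference run, solve
$$r\dot{\tilde\lambda}=u_1\sin\tilde\psi+d/2,\qquad \tilde\psi:=\tilde\lambda-\theta,\qquad \tilde\lambda(t_1)=\lambda(t_1).$$
The solution exists on $[t_1,T)$. The curve $\tilde x=-re(\tilde\lambda)$ has the same output as $x$. It solves (2) with the same input and the drift
$$\tilde f=u_1(\cos\psi-\cos\tilde\psi)\,e(\tilde\lambda)-\tfrac d2\,e^\perp(\tilde\lambda).$$
As long as $|\tilde\psi|\le2\alpha$, this drift is admissible, because
$$|\tilde f|\le2u_1\alpha^2+\frac d2\le\frac{2AB^2}{(1-b)^2}+\frac d2\le d.$$

Suppose $|\tilde\psi|$ first reaches $2\alpha$ at a time $t_2<T$. Use the drift $\tilde f$ on $[t_1,t_2)$ and zero afterwards. By Lemma 1, the corresponding run has state $(\tilde x,\theta)$ at $t_2$. The source is then outside its cone, contrary to Lemma 3. Hence $|\tilde\psi|<2\alpha$ throughout $[t_1,T)$.

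**Step 4.** *Separation.* The difference $\phi=\tilde\lambda-\lambda$ satisfies
$$r\dot\phi=u_1k(t)\phi+d/2,\qquad \phi(t_1)=0,$$
where $k=\int_0^1\cos(\psi+\xi\phi)\,d\xi>0$. Thus $\phi$ is positive and increasing on $(t_1,T)$. But $|\phi|\le3\alpha(t)\to0$, a contradiction. ∎

**Proof of Proposition 2.iii.** We repeatedly move the source out of the cone without changing the recorded output.

**Step 1.** *Simple scenarios.* Call a scenario *simple* if:

- $|x(0)-x^*|<R$ and $\sup|f|<d$;
- $F$ is smooth and equals $-\frac12|x-x^*|^2$ near $x^*$;
- $\nabla^2F=-I+\sum_jD_j$, a finite sum in which the $D_j$ have disjoint compact supports not containing $x^*$, satisfy $|D_j|\le1/2$, and are $\gamma$-Hölder with constant $1$.

At any two points, at most two of the $D_j$ are nonzero. Consequently,
$$|\nabla^2F+I|\le\tfrac12,\qquad |\nabla^2F(x)-\nabla^2F(x')|\le2|x-x'|^\gamma. \tag{17}$$
Since $M\ge2$, every field satisfying (17) belongs to $\mathcal F_\gamma$.

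Steps 2–4 prove the following for a sufficiently small $B$.

*Claim.* Given a simple scenario, a time $t_1$ and $\eta>0$, there is a simple scenario whose run has the same input and output on $[0,t_1)$ and violates (11) after $t_1$. The changes in $F$ (in the $C^2$ norm), in $x^*$, in $x(0)$, and in the drift on $[0,t_1)$ are at most $\eta$.

**Step 2.** *The cone is narrow.* First consider the simple scenarios obtained by changing only the drift after $t_1$. If one of their runs violates (11) after $t_1$, the claim holds.

Otherwise, take the run with $f=0$ after $t_1$, and put $r(t)=|x(t)-x^*|$. Lemma 3.b applies at every $t\ge t_1$. The source is always in the cone, so $r$ is nonincreasing there. It is also positive and tends to zero. From $r\alpha\ge ds/2$ and $1-b=b\gamma$, we obtain
$$\alpha(t)\le\omega\,r(t)^\gamma,\qquad \omega:=\frac{B}{1-b}\left(\frac{2B}{d(1-b)}\right)^{\gamma}. \tag{18}$$

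**Step 3.** *Moving the source.* Put $x^*=0$. Take $t_2$ close to $T$, and abbreviate $r=r(t_2)$ and $\alpha=\alpha(t_2)$. We may assume that $F=-\frac12|x|^2$ on $|x|\le r$ and that this disk misses the supports of all $D_j$.

Fix a smooth $\chi:\mathbb R^2\to[0,1]$ that equals $1$ on $|z|\le1/2$ and $0$ on $|z|\ge1$. Choose $h\perp x(t_2)$ with $|h|=4r\alpha$, and set
$$\Phi(x)=x-\chi(x/r)h,\qquad \tilde F=F\circ\Phi.$$
We have $D\Phi=I+O(\alpha)$. For $t_2$ close to $T$, the map $\Phi$ is therefore a diffeomorphism, and it is the identity on $|x|\ge r$. Moreover,
$$\tilde F-F=\chi(x/r)\,h\cdot x-\tfrac12\chi(x/r)^2|h|^2.$$
On $|x|\le r/2$, this difference is affine and $\tilde F=-\frac12|x-h|^2$. Note that $|h|<r/2$.

The Hessian of $\tilde F-F$ is thus supported in $r/2\le|x|\le r$. It is bounded by $C\alpha$ and has Lipschitz constant $C\alpha/r$, where $C$ depends only on $\chi$. By (18), its Hölder constant is at most $2C\alpha r^{-\gamma}\le2C\omega$. Choose $B$ so that $2C\omega\le1$. For $t_2$ close to $T$, the field $\tilde F$ then has the form required in Step 1, with source $h$, and is within $\eta$ of $F$ in $C^2$.

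**Step 4.** *Preserving the record.* The vehicle may have visited the modified disk before $t_1$. We therefore define $\tilde x=\Phi^{-1}(x)$ on $[0,t_2]$, so that $\tilde F(\tilde x)=F(x)$. This curve solves (2) with the same input and the drift
$$\tilde f=f+\big(D(\Phi^{-1})(x)-I\big)\dot x.$$
On $[0,t_1]$, the velocity $\dot x$ has a bound independent of $t_2$. Hence $\tilde f-f\to0$ uniformly there as $t_2\to T$. Also $|\tilde x(0)-x(0)|\le|h|\to0$. On $[t_1,t_2]$ we have $|x|\ge r$, so $\tilde x=x$ and $\tilde f=0$. Extend $\tilde f$ by zero.

For $t_2$ close to $T$, the new scenario is simple and meets the closeness requirements. By Lemma 1, its run has the old input and output up to $t_2$, and the old state at $t_2$.

The direction to the source has changed by $\arctan4\alpha>2\alpha$, so it now lies outside the cone. By Lemma 3.a, the run violates (11) after $t_2$. This proves the claim.

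**Step 5.** *Passing to the limit.* Start from $F=-\frac12|x|^2$, $x(0)=0$ and $f=0$. Apply the claim at times $t_n$ with $\eta=2^{-n}$. Choose $t_{n+1}\in((t_n+T)/2,T)$ so that the new violation occurs on $[t_n,t_{n+1})$.

The fields converge in $C^2$ and retain (17). The sources and initial positions converge, and the drifts converge uniformly on compact subintervals of $[0,T)$. The limit is therefore a scenario with $F\in\mathcal F_\gamma$.

On each $[0,t_n)$, the input and output are eventually independent of the iteration. By continuity, this input produces this output in the limiting scenario. Lemma 1 shows that the limiting run contains every violation. ∎

## 7. Discussion on the Blow-Up Rates

*7.1. Origin of the exponents:* The proofs involve three scales: the time to go $s$, the distance $r$, and the remaining turning $\alpha$. Correcting a sideways drift requires $r\alpha\gtrsim ds$. A forward vehicle with a scalar sensor has two further needs. Its turns must affect the signal more than the drift can, which requires $u_1\alpha^2\gtrsim d$. It must also turn enough to correct for the unknown nonquadratic part of the field, which requires $\alpha\gtrsim r^\gamma$. For $\beta=\gamma$, the schedule (6) matches all three orders at once.

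*7.2. The cost of GPS denial:* With reversing, Proposition 2.i shows that position measurements cannot improve the exponents. Without reversing, they can. If $x-x^*$ is measured, keep only the last turn and drive of each homing stage, with $\hat x=x-x^*$ and $\beta=1$. The stage error is at most $\epsilon r\alpha$, so (14) persists. Both inputs are $O(2^n)$, while $\tau_n=\tau_04^{-n}$. This attains $(1/2,1/2)$. The exponent $2/3$ thus arises only when forward motion and scalar sensing are combined.

*7.3. Repulsive drift:* The designs stay within $6R$ of the source, whatever $d$ is. By a first-exit argument, Proposition 1 also holds for a continuous drift $f(t,x)$ bounded by $d$ on $|x-x^*|\le7R$. Given such a bound, this covers the repulsive drift $E\nabla F$ for every matrix $E$ and every $\kappa$, whereas the corresponding result in [1] requires $\kappa=1$. The lower bounds concern nonvanishing drifts only.

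*7.4. Smooth drift:* The drifts in [1] are $C^2$ before time $T$, with no bound on their derivatives. Our lower bounds use measurable drifts. For seekers that read $y$ only at instants increasing to $T$, as all three designs do, this makes no difference to the exponents. Between samples, a drift bounded by $d$ can be replaced by a smooth bump with the same integral and norm at most $2d$. The samples and inputs stay the same, and the position changes by at most $3ds$.

*7.5. Feasibility:* The designs establish optimal exponents. Their constants are large, their inputs are discontinuous, and they rely on noise-free measurements. Proposition 2.i shows that some idealization is unavoidable, since no feedback law guarantees exact convergence with finite energy under all bounded drifts. This threshold is sharp: the parking seeker with $b=1/2$ satisfies $\int_0^T|u|^p\,dt<\infty$ for every $0<p<2$.

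## 8. Conclusion

Under bounded drift and noise-free sensing, the exponent $2$ of [1] can be lowered while convergence is made exact. For the fields of [1], the optimal exponent is $1$ with forward motion and $1/2$ with reversing. For nondegenerate $C^{2,\gamma}$ fields with $0<\gamma\le1$, forward motion has optimal common exponent $\max\{2/3,1/(1+\gamma)\}$. Further smoothness cannot improve on $2/3$, because that bound holds for a known quadratic field. We have not determined whether smoothness beyond $C^{2,1}$ lets a forward seeker attain $b<1/2$ at the price of $a>1$.

## Appendix: Proof of Proposition 3

Make attempts $j=2,3,\dots$. Attempt $j$, begun at time $t$, runs the relevant design over the remaining horizon, in the frame of the current heading, with the guesses
$$M=d=j,\qquad R=j+\int_0^t|u_1|.$$
In any fixed scenario, these guesses are valid for all large $j$. Each attempt performs tests, and a failed test starts the next attempt.

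We give tests with two properties. Valid guesses pass all of them, and an attempt that passes all of them converges to $x^*$ at the required rates. There is then a last attempt. The earlier attempts end before $T$ and have bounded inputs, so the proposition follows.

*Parking and circling.* Here $b\le1$, with $b=1$ for circling. Take $0<\eta<\min(b,a'-a)$ and replace the radii in (5) by $r_n=R\nu_n^{1-\eta}$. The inequalities $d\tau_n\le\delta r_n$ and $r_{n+1}\ge r_n/2$ persist. Before ending the tour at $r\hat z$, also sample at the four points $r\hat z\pm4Mre_i$. Increase the constant factors in the inputs so that the longer tour fits. The inputs are now $u_1=O(s^{-(1-b)-\eta})$ and $u_2=O(s^{-b})$.

The test is that none of the four new samples exceeds the best grid sample. With valid guesses, that grid sample is taken within $r/2$ of the source, and the new ones at distance at least $3Mr$. By (1), the test passes.

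Conversely, suppose all tests pass. Since $u_1$ is integrable, $x(t)$ has a limit $x_\infty$. The true drift displaces the vehicle by $o(r_n)$ in stage $n$. For large $n$, the four sample positions therefore differ from that of the best grid sample by $\pm4Mre_i$, up to errors of at most $r$. If $\nabla F(x_\infty)\ne0$, one of them gives a larger value. Hence $\nabla F(x_\infty)=0$, and (3) gives $x_\infty=x^*$.

*Homing.* Test that $\hat H$ is invertible. Before the last turn of each stage, test that $|\hat w|\le2r\alpha$ and that both probes satisfy
$$|\sigma|\le Cr,\qquad |\sigma'-\sigma|\le Cr\alpha.$$
By Steps 3–5 of the proof of Proposition 1, valid guesses pass these tests for a suitable $C=C(M)$.

If all tests pass, the input bounds of Step 5 hold and stage $n$ has path length $O(r_n)$. Thus $x(t)$ has a limit $x_\infty$. With constants now depending on the true scenario and the guesses, $|P'-P|=O(r\alpha)$ and
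$$\sigma=\nabla G(P)\cdot e+O(\alpha^2),\qquad \sigma'=\nabla G(P)\cdot e'+O(\alpha^2+r\alpha).$$
Since $e'-e=\alpha e^\perp+O(\alpha^2)$, the tests imply $|\nabla G(P)|=O(r+\alpha)\to0$. Again $x_\infty=x^*$. ∎
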